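# A Nonexpansive Lifting That Makes Stationary Iterations Converge Strongly for Mixed Equilibrium and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix an orthonormal basis of a real Hilbert space $H$, and let $P$ be the projection of $H\times H$ onto the cone $\{(x,w):|x|\le w\}$. We prove that inserting $P$ into the resolvent–Mann iteration with constant parameters makes it converge strongly to a common solution of a monotone mixed equilibrium problem and a fixed point problem, whenever one exists. The mapping need only be demicontractive and fixed-point closed. For strict pseudocontractions, the algorithm is the Picard iteration of one nonexpansive mapping. It converges linearly under a local error bound. The same lifting gives strong convergence of two accelerated methods without changing the order of their rates.

We then show that an infinite-dimensional space $L^p(\mu)$, with $\mu$ $\sigma$-finite, admits a nonexpansive correction that works for all nonexpansive self-mappings having a fixed point if and only if $1<p<\infty$, or $p=1$ and $\mu$ is purely atomic. For $1<p<\infty$ our correction uses countably many auxiliary functions and also gives almost everywhere convergence. For corrections on Hilbert sums with $H$ infinite-dimensional, finitely many auxiliary scalars do not suffice, and the minimum-norm solution cannot always be selected.

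## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $\varphi:C\to\mathbb R$ and a bifunction $\Theta:C\times C\to\mathbb R$ vanishing on the diagonal, the mixed equilibrium problem asks for $x^*\in C$ with
$$\Theta(x^*,y)+\varphi(y)-\varphi(x^*)\ge0,\qquad\forall y\in C.\tag{MEP}$$
We write $\Omega$ for its solution set and $S_r$ for its resolvent. For a mapping $T:C\to H$, we seek a point of $F=\operatorname{Fix}(T)\cap\Omega$.

The simplest method is
$$z_n=S_rx_n,\qquad x_{n+1}=(1-\alpha)z_n+\alpha Tz_n.\tag{M}$$
Ceng et al. [3] proved its weak convergence for strict pseudocontractions, with $\varphi=0$. Strong convergence can fail, as Genel and Lindenstrauss [5] showed. Bauschke and Tung [6] recently showed that even Cesàro means of firmly nonexpansive iterates can fail to converge strongly. Positive results for the unmodified iteration require extra structure, such as compactness or oddness [7].

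S. Takahashi and W. Takahashi [2] obtained strong convergence for nonexpansive $T$ by adding a viscosity term. Yao, Liou and Wu [4] asked whether the control conditions of [2] could be weakened, whether strict pseudocontractions could be covered, and whether other methods of proof were available. They studied
$$z_n=S_rx_n,\qquad y_n=z_n-\lambda_nAz_n,\qquad x_{n+1}=(1-\alpha_n)y_n+\alpha_nTy_n,\tag{YLW}$$
where $A$ is Lipschitz and strongly monotone, $T$ is demicontractive and demiclosed, $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Their iterates converge strongly to the point $x^*\in F$ satisfying
$$\langle Ax^*,x-x^*\rangle\ge0,\qquad\forall x\in F.\tag{1.1}$$

These schemes use one of the two standard devices for forcing strong convergence.

- The first adds an anchor or a Tikhonov term with vanishing, nonsummable weights [8, 9]. Conditions on the parameters are still being refined [10].
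- The second projects the initial point onto outer approximations of $F$, as in the weak-to-strong principle of Bauschke and Combettes [11]. By retaining all previous half-spaces, Bauschke, Chen and Wang [12] dispensed with demiclosedness.

Both devices give up a basic feature of (M): for strict pseudocontractions, it iterates a single nonexpansive mapping. This feature is what makes the theory of stability and acceleration of nonexpansive iterations applicable.

**Questions**

1. Can one fixed nonexpansive correction, independent of the problem, make (M) converge strongly with constant parameters and without demiclosedness?
2. Can it do the same for accelerated methods and keep their rates?
3. Which Lebesgue spaces admit such a correction, and what are its limitations?

We answer the first two questions affirmatively in Theorems 3.2 and 3.4 and Corollaries 3.5 and 3.6. The correction stores one extra vector, which records the largest absolute value reached by each coordinate. *A coordinate about to exceed its record moves only halfway from the record to the proposed value.* This confines the whole orbit to a compact set. Theorems 3.9 and 3.10 address the third question.

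Our algorithm finds a point of $F$, but in general not the solution of (1.1). Theorem 3.10 shows that this is unavoidable for corrections of this kind.

Several ingredients have earlier sources. The lifting amounts to writing a free variable as a difference of two nonnegative ones, as in linear programming, and we use the word "lifting" in the sense of Ryu [21]. Bauschke and Borwein [18] used lattice structure to prove norm convergence of alternating projections in special cases. The use of a running maximum was suggested by the pathwise proof of Doob's inequality in [19]. Our correction in $L^p$ is a discrete Prandtl–Ishlinskii hysteresis operator, and inequality (3.7) belongs to the family of Hilpert-type inequalities for such operators; see [20].

## 2. Preliminaries

A mapping $T:C\to H$ is called:

(i) *$k$-demicontractive*, where $0\le k<1$, if $\|Tx-p\|^2\le\|x-p\|^2+k\|x-Tx\|^2$ for all $x\in C$ and $p\in\operatorname{Fix}(T)$, and *quasi-nonexpansive* if this holds with $k=0$;

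(ii) a *$k$-strict pseudocontraction* if $\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2$ for all $x,y\in C$;

(iii) *averaged* if the inequality in (ii) holds with a negative constant in place of $k$;

(iv) *fixed-point closed* [12] if $x_n\to x$ and $x_n-Tx_n\to0$, both in norm, imply $Tx=x$.

Compositions of averaged mappings are averaged. Continuous mappings and demiclosed mappings are fixed-point closed. A continuous quasi-nonexpansive mapping need not be demiclosed [12, Example 3.2 and Remark 3.3]. We also use the terms quasi-nonexpansive and fixed-point closed in Banach spaces.

We assume that $\varphi$ is convex and lower semicontinuous and that:

(H1) $\Theta(x,y)+\Theta(y,x)\le0$ for all $x,y\in C$;

(H2) $\Theta(\cdot,y)$ is upper semicontinuous for each $y$;

(H3) $\Theta(x,\cdot)$ is convex and lower semicontinuous for each $x$.

The following is [1, Lemma 2.12], applied to $\Theta(x,y)+\varphi(y)-\varphi(x)$.

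**Lemma 2.1.** *For $r>0$ and $x\in H$ there is a unique $z=S_rx\in C$ such that*
$$\Theta(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C.$$
*The mapping $S_r$ is firmly nonexpansive, and $\operatorname{Fix}(S_r)=\Omega$.*

Only these last two properties will be used. Thus the generalized resolvents of [4], which are assumed there to be firmly nonexpansive, are also covered.

Fix an orthonormal basis and identify $H$ with $\ell^2(\Lambda)$. Inequalities, absolute values and positive parts are taken coordinatewise. Give $H\times H$ its Hilbert norm and set
$$\mathcal K=\{(x,w):|x|\le w\}.$$
Define
$$P(y,w)=\Big(\frac{a-b}2,\frac{a+b}2\Big),\qquad a=(w+y)^+,\quad b=(w-y)^+.\tag{2.1}$$

**Lemma 2.2.** *The mapping $P$ is the metric projection of $H\times H$ onto $\mathcal K$. Formula (2.1) also defines a nonexpansive mapping of $\ell^1(\Lambda)\times\ell^1(\Lambda)$ with the sum norm. In both cases $(x',w')=P(y,w)$ satisfies*
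$$|x'|\le w',\qquad|y-x'|\le w'-w.\tag{2.2}$$
*In particular, $w'\ge w$.*

*Proof.* The isometry $(y,w)\mapsto(w+y,w-y)/\sqrt2$ carries $\mathcal K$ onto the positive cone, and projection onto that cone takes positive parts. This proves the first assertion. The second follows from the scalar identity $|y|+|w|=\max\{|w+y|,|w-y|\}$.

Put $a_0=a-(w+y)\ge0$ and $b_0=b-(w-y)\ge0$. Then $x'-y=(a_0-b_0)/2$ and $w'-w=(a_0+b_0)/2$. Together with $a,b\ge0$, this gives (2.2). $\square$

**Lemma 2.3.** *Let $X$ be $\ell^1(\Lambda)$ or $\ell^2(\Lambda)$, and let $u_n=(x_n,w_n)$ be bounded in $X\times X$. Suppose that $\operatorname{dist}(u_n,\mathcal K)\to0$ and that, for some $M\ge1$,*
$$0\le w_n-w_0\le M(w_m-w_0)\qquad\text{whenever }n\le m.\tag{2.3}$$
*Then $\{u_n\}$ is relatively compact in norm. Condition (2.3) holds, in particular, if $\{w_n\}$ is nondecreasing.*

*Proof.* By Fatou's lemma, the coordinatewise lower limit $v=\liminf_m(w_m-w_0)$ belongs to $X$. Put $b=|w_0|+Mv$ and $B=\{x:|x|\le b\}$. The set $B$ is closed and bounded, and its elements have uniformly small tails, so it is compact. By (2.3), $w_n\in B$. Moreover,
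$$\operatorname{dist}(x_n,B)=\|(|x_n|-b)^+\|\le\|(|x_n|-w_n)^+\|\le2\operatorname{dist}(u_n,\mathcal K)\to0.\qquad\square$$

We recall two results on acceleration in a Hilbert space.

**Lemma 2.4** (Boţ and Nguyen [13], with step size $1$). *Let $U$ be an averaged self-mapping with a fixed point, and let $\beta>2$. Choose $u_0,u_1$ and put, for $n\ge1$,*
$$u_{n+1}=u_n+\frac{\beta}{2(n+\beta)}(Uu_n-u_n)+\frac n{n+\beta}(Uu_n-Uu_{n-1}).\tag{2.4}$$
*Then $u_n$ converges weakly to a fixed point, and $\|u_n-Uu_n\|=o(1/n)$.*

**Lemma 2.5** (Beck and Teboulle [14]; see [15] for Hilbert spaces). *Let $\Psi=G+h$, where $G$ is convex with $L'$-Lipschitz gradient and $h$ is proper, convex and lower semicontinuous. Put $U=\operatorname{prox}_{h/L'}\circ(I-\nabla G/L')$, $t_1=1$, $t_{n+1}=(1+\sqrt{1+4t_n^2})/2$, and*
$$u_1=Uu_0,\qquad u_{n+1}=U\Big(u_n+\frac{t_n-1}{t_{n+1}}(u_n-u_{n-1})\Big).\tag{2.5}$$
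*Let $s_n=u_{n-1}+t_n(u_n-u_{n-1})$. For each minimizer $u^*$ of $\Psi$, the quantity*
$$E_n(u^*)=\frac{2t_n^2}{L'}\big(\Psi(u_n)-\min\Psi\big)+\|s_n-u^*\|^2$$
*is nonincreasing in $n$ and is at most $\|u_0-u^*\|^2$.*

The next definition makes our third question precise.

**Definition 2.6.** A *corrector* for a Banach space $X$ is a nonexpansive self-mapping $Q$ of $X\oplus_qW$, for some Banach space $W$ and some $1\le q<\infty$, with the following property. For every nonexpansive $T:X\to X$ having a fixed point, every orbit of
$$U_T(x,w)=Q\Big(\frac{x+Tx}2,w\Big)\tag{2.6}$$
converges in norm, and the first component of its limit belongs to $\operatorname{Fix}(T)$.

Each $U_T$ is nonexpansive. Taking $T$ to be the constant mapping with value $f$ shows that every corrector satisfies
$$\text{for each }f\in X\text{ there is }w\in W\text{ with }Q(f,w)=(f,w).\tag{2.7}$$

## 3. Main Results

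### 3.1. Strong convergence with constant parameters

**Algorithm 3.1.** Fix $r>0$ and $0<\alpha<1-k$. Choose any $x_0,w_0\in H$ and compute
$$\begin{aligned}z_n&=S_rx_n,\\ y_n&=(1-\alpha)z_n+\alpha Tz_n,\\ (x_{n+1},w_{n+1})&=P(y_n,w_n).\end{aligned}\tag{3.1}$$

If $w_0=|x_0|$, then $w_n=\max_{m\le n}|x_m|$, and the last step reads
$$x_{n+1}=y_n-\tfrac12\operatorname{sgn}(y_n)(|y_n|-w_n)^+.$$
We measure residuals by
$$\rho(x)^2=\|x-S_rx\|^2+\alpha(1-k-\alpha)\|S_rx-TS_rx\|^2.$$

**Theorem 3.2.** *Let $\Theta$ satisfy (H1)–(H3), and let $\varphi$ be convex and lower semicontinuous. Let $T:C\to H$ be $k$-demicontractive and fixed-point closed, with $F=\operatorname{Fix}(T)\cap\Omega\ne\emptyset$. Then the following hold for Algorithm 3.1.*

*(i) The sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to one point $x^*\in F$, and $\{w_n\}$ converges strongly.*

*(ii) If $\operatorname{dist}(x,F)\le\kappa\rho(x)$ for all $x$ near $x^*$, where $\kappa\ge1$, then*
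$$\|x_n-x^*\|=O\Big(\big(1-\tfrac1{2\kappa^2}\big)^{n/2}\Big).$$

*(iii) If $T$ is a $k$-strict pseudocontraction, then (3.1) is the Picard iteration of an averaged mapping of $H\times H$. Its limit depends nonexpansively on $(x_0,w_0)$, and $\|x_n-y_n\|=o(n^{-1/2})$.*

*In particular, $P$ is a corrector for $H$.*

*Proof.* Put $u_n=(x_n,w_n)$ and $\widehat F=\{(p,w)\in\mathcal K:p\in F\}$. This set contains $(p,|p|)$ for every $p\in F$.

(i) Let $u^*=(p,w)\in\widehat F$. Firm nonexpansiveness gives $\|z_n-p\|^2\le\|x_n-p\|^2-\|x_n-z_n\|^2$. Demicontractivity gives
$$\begin{aligned}\|y_n-p\|^2&=(1-\alpha)\|z_n-p\|^2+\alpha\|Tz_n-p\|^2-\alpha(1-\alpha)\|z_n-Tz_n\|^2\\&\le\|z_n-p\|^2-\alpha(1-k-\alpha)\|z_n-Tz_n\|^2.\end{aligned}$$
Since $P$ is nonexpansive and fixes $u^*$, we obtain
$$\|u_{n+1}-u^*\|^2\le\|u_n-u^*\|^2-\rho(x_n)^2.\tag{3.2}$$
Hence $\{u_n\}$ is bounded and $\rho(x_n)\to0$.

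By (2.2), $\{w_n\}$ is nondecreasing and $u_n\in\mathcal K$ for $n\ge1$. Lemma 2.3 therefore gives a subsequence converging strongly to some $\bar u=(x^*,w^*)\in\mathcal K$. Along it, $z_n\to x^*$ and $z_n-Tz_n\to0$. Since $S_r$ is continuous and $T$ is fixed-point closed, $x^*\in F$.

We may now take $u^*=\bar u$ in (3.2), which shows that the whole sequence converges to $\bar u$. As $\rho(x_n)\to0$, both $y_n$ and $z_n$ tend to $x^*$.

(ii) Let $d_n=\operatorname{dist}(u_n,\widehat F)$, $n\ge1$. For $p\in F$, the point $(p,\max\{w_n,|p|\})$ lies in $\widehat F$. Also $(|p|-w_n)^+\le|p-x_n|$, because $|x_n|\le w_n$. Thus $d_n^2\le2\operatorname{dist}(x_n,F)^2$. For large $n$, (3.2) yields
$$d_{n+1}^2\le d_n^2-\rho(x_n)^2\le\big(1-\tfrac1{2\kappa^2}\big)d_n^2.$$
Finally, (3.2) implies $\|\bar u-u^*\|\le\|u_n-u^*\|$ for every $u^*\in\widehat F$. Hence $\|u_n-\bar u\|\le2d_n$.

(iii) Put $T_\alpha=(1-\alpha)I+\alpha T$. The identity used in (i) gives
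$$\|T_\alpha z-T_\alpha z'\|^2\le\|z-z'\|^2-\frac{1-k-\alpha}{\alpha}\|(I-T_\alpha)z-(I-T_\alpha)z'\|^2.$$
So $V=T_\alpha S_r$ is averaged, and so is $U(x,w)=P(Vx,w)$. The pointwise limit of the mappings $U^n$ is nonexpansive.

The numbers $\|u_{n+1}-u_n\|$ are nonincreasing and square summable, hence $o(n^{-1/2})$. By (2.2), every $u=(x,w)$ with $Uu=(x',w')$ satisfies
$$\|x-Vx\|\le\|x-x'\|+\|w'-w\|\le\sqrt2\,\|u-Uu\|.\tag{3.3}$$
This proves the residual estimate.

For the last assertion, take $C=H$, $\Theta=0$, $\varphi=0$, $k=0$ and $\alpha=1/2$. $\square$

**Remark 3.3.** Compactness is obtained before any limit is identified. Weak cluster points never enter the proof, which is why demiclosedness is unnecessary.

### 3.2. Accelerated methods

Inequality (3.2) is not available for accelerated methods. The compactness argument, however, uses no metric property of the underlying mappings.

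**Theorem 3.4.** *Let $V_j:H\to H$ be arbitrary mappings, let $U_j(x,w)=P(V_jx,w)$, and let $v_j\in H\times H$. Suppose that*
$$u_n=u_0+\sum_{j<n}h_{nj}(U_jv_j-v_j),$$
*where, for some $M\ge1$, the scalars satisfy $0\le h_{nj}\le Mh_{mj}$ whenever $j<n\le m$. If $\{u_n\}$ converges weakly and $\operatorname{dist}(u_n,\mathcal K)\to0$, then it converges strongly.*

*Proof.* By (2.2), the second component of each $U_jv_j-v_j$ is nonnegative. The assumption on the coefficients therefore gives (2.3). A weakly convergent sequence is bounded, so Lemma 2.3 shows that $\{u_n\}$ is relatively compact. $\square$

**Corollary 3.5.** *Let $V:H\to H$ be averaged with a fixed point, and put $U(x,w)=P(Vx,w)$. Define $u_n=(x_n,w_n)$ by (2.4), with $\beta>2$ and $u_1=(u_0+Uu_0)/2$. Then $x_n$ converges strongly to a fixed point of $V$, and*
$$\|x_n-Vx_n\|=o(1/n).$$
*This applies to $V=T_\alpha S_r$ in Theorem 3.2(iii), for which $\operatorname{Fix}(V)=F$.*

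*Proof.* The mapping $U$ is averaged and fixes $(p,|p|)$ for $p\in\operatorname{Fix}(V)$, so Lemma 2.4 applies. Since $Uu_n\in\mathcal K$, we have $\operatorname{dist}(u_n,\mathcal K)\to0$. In view of Lemma 2.3 and (3.3), it remains to check (2.3).

Let $g_n$ and $e_n$ be the second components of $Uu_n-u_n$ and $Uu_n-u_{n+1}$. Then $g_n\ge0$ and $w_{n+1}-w_n=g_n-e_n$. With $e_{-1}=0$, the recursion gives
$$(n+\beta)e_n=\tfrac\beta2g_n+ne_{n-1},\qquad n\ge0.$$
Thus $e_n\ge0$. Writing $G_n=\sum_{j<n}g_j$ and summing, we obtain
$$ne_{n-1}+(\beta-1)\sum_{j<n}e_j=\tfrac\beta2G_n.$$
It follows that
$$\frac{\beta-2}{2(\beta-1)}G_n\le w_n-w_0\le G_n.$$
Since $G_n$ is nondecreasing, (2.3) holds.

For $V=T_\alpha S_r$, the equality $\operatorname{Fix}(V)=F$ follows from $\|Vx-p\|^2\le\|x-p\|^2-\rho(x)^2$, valid for $p\in F$. $\square$

When $\Theta(x,y)=f(y)-f(x)$, problem (MEP) is the minimization of $f+\varphi$. Weak convergence of FISTA with its original parameters was established in [16, 17]. After lifting, the convergence is strong.

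**Corollary 3.6.** *Let $f:H\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $\varphi$ be proper, convex and lower semicontinuous. Suppose that $\Omega=\operatorname{argmin}(f+\varphi)\neq\emptyset$. Writing $(x',w')=P(x,w)$, define*
$$U(x,w)=\Big(\operatorname{prox}_{\varphi/(2L)}\Big(\frac{x+x'}2-\frac{\nabla f(x)}{2L}\Big),\ \frac{w+w'}2\Big).$$
*Generate $u_n=(x_n,w_n)$ by (2.5), with $w_0=|x_0|$. Then $x_n$ converges strongly to a point of $\Omega$, and for $n\ge1$,*
$$(f+\varphi)(x_n)-\min(f+\varphi)\le\frac{8L\operatorname{dist}(x_0,\Omega)^2}{(n+1)^2}.\tag{3.4}$$

*Proof.* Apply Lemma 2.5 with
$$G(x,w)=f(x)+\tfrac L2\operatorname{dist}((x,w),\mathcal K)^2,\qquad h(x,w)=\varphi(x),\qquad L'=2L.$$
The minimizers of $\Psi=G+h$ are the points of $\mathcal K$ with first component in $\Omega$. For $p\in\Omega$ we have $\|u_0-(p,|p|)\|^2\le2\|x_0-p\|^2$. Since $(n+1)/2\le t_n\le n$, the energy bound gives both (3.4) and $\operatorname{dist}(u_n,\mathcal K)\to0$.

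It also shows that $\{s_n\}$ is bounded. So is $\{u_n\}$, because
$$u_n=(1-1/t_n)u_{n-1}+s_n/t_n.\tag{3.5}$$
The mapping $U$ never decreases the second component. Hence $w_1\ge w_0$, and induction in (2.5) shows that $\{w_n\}$ is nondecreasing. By Lemma 2.3, $\{u_n\}$ is relatively compact. Its cluster points minimize $\Psi$ by lower semicontinuity.

We prove uniqueness of the cluster point by the argument of [16, 17]. If $u',u''$ are cluster points, then $E_n(u')-E_n(u'')$ converges, so $\langle s_n,u'-u''\rangle$ converges. By (3.5) and $\sum1/t_n=\infty$, the sequence $\langle u_n,u'-u''\rangle$ converges too. Passing to the two subsequences gives $\|u'-u''\|^2=0$. $\square$

### 3.3. Correctors for Lebesgue spaces

Order intervals in $L^p(\mu)$ need not be compact. We therefore add variables that detect oscillation at every scale. Put
$$I_1=[0,\infty),\quad I_2=(-\infty,0],\quad\theta_1=\theta_2=1,$$
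$$I_j=[-1/j,1/j],\quad\theta_j=2^{2-j}\qquad(j\ge3).$$
Then $\sum\theta_j=3$. For $1<p<\infty$, let $W$ consist of the sequences $c=(c_j)$ in $L^p(\mu)$ with $\|c\|^p=\sum\theta_j\|c_j\|_p^p<\infty$.

We define $Q$ pointwise. Let $y\in\mathbb R$, and let $c$ be a real sequence with $\sum\theta_j|c_j|^p<\infty$. For $t\in\mathbb R$, let $\pi_j(t)$ be the point of $t+I_j$ nearest to $c_j$. The function $\pi_j$ is nondecreasing and $1$-Lipschitz, and $\pi_j(t)$ lies between $c_j$ and $t$. Hence the equation
$$x+\sum_j\theta_j\big(\pi_j(x)-c_j\big)=y\tag{3.6}$$
has exactly one solution $x$, which depends measurably on $(y,c)$. Set $Q(y,c)=(x,c')$, where $c_j'=\pi_j(x)$. The formula does not depend on $p$ or $\mu$.

**Theorem 3.7.** *Let $1<p<\infty$. Then $Q$ is nonexpansive on $L^p(\mu)\oplus_pW$. Suppose that $f\in L^p(\mu)$ and that*
$$(x_{n+1},c_{n+1})=Q(y_n,c_n),\qquad\|y_n-f\|_p\le\|x_n-f\|_p\qquad(n\ge0).$$
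*Then $x_n$ converges almost everywhere and in norm, $c_n$ converges in $W$, and $\|y_n-x_n\|_p\to0$. If $c_{0,j}=x_0$ for all $j$, then*
$$\Big\|\sup_n|x_n-f|\Big\|_p\le4^{1/p}\|x_0-f\|_p.$$

*Proof.* **Step 1: a pointwise inequality.** Let $(x,c')=Q(y,c)$ and $(\tilde x,\tilde c')=Q(\tilde y,\tilde c)$. Put $d_j=c_j-c_j'$, $\tilde d_j=\tilde c_j-\tilde c_j'$ and $\psi(t)=p|t|^{p-1}\operatorname{sgn}t$. By (3.6), $y-x=-\sum\theta_jd_j$, and likewise for the second pair. Apply $|a|^p\ge|b|^p+\psi(b)(a-b)$ to each component and add. This gives
$$|y-\tilde y|^p+\sum_j\theta_j|c_j-\tilde c_j|^p\ \ge\ |x-\tilde x|^p+\sum_j\theta_j|c_j'-\tilde c_j'|^p+D,\tag{3.7}$$
where
$$D=\sum_j\theta_j(d_j-\tilde d_j)\big[\psi(c_j'-\tilde c_j')-\psi(x-\tilde x)\big].$$
All series converge absolutely by Hölder's inequality.

The number $c_j'-x$ is the projection of $c_j-x$ onto $I_j$, with remainder $d_j$. Therefore
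$$(d_j-\tilde d_j)\big[(c_j'-\tilde c_j')-(x-\tilde x)\big]\ge0.$$
Since $\psi$ is strictly increasing, every term of $D$ is nonnegative. As $Q(0,0)=(0,0)$, integration shows that $Q$ maps $L^p(\mu)\oplus_pW$ into itself and is nonexpansive.

**Step 2: domination.** The state whose components all equal $f$ is fixed by $Q$. Apply (3.7) to $(y_n,c_n)$ and this state, and denote the last term by $D_n$. For
$$E_n=\|x_n-f\|_p^p+\sum_j\theta_j\|c_{n,j}-f\|_p^p,$$
we obtain
$$E_{n+1}+\int D_n\,d\mu\le E_n.\tag{3.8}$$
By construction, $c_{n+1,1}=\max\{c_{n,1},x_{n+1}\}$ and $c_{n+1,2}=\min\{c_{n,2},x_{n+1}\}$. Hence
$$\max_{1\le m\le n}|x_m-f|^p\le|c_{n,1}-f|^p+|c_{n,2}-f|^p.$$
Thus $g=\sup_{m\ge1}|x_m-f|$ satisfies $\|g\|_p^p\le E_0$. If $c_{0,j}=x_0$ for all $j$, we may include $m=0$, and $E_0=4\|x_0-f\|_p^p$. This proves the maximal inequality.

**Step 3: pointwise convergence.** By Step 2, both $g$ and $\sum_nD_n$ are finite almost everywhere. Fix such a point and an index $j\ge3$. Let
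$$m_j=\min_{|t|\le g+1}\big[\psi(t+1/j)-\psi(t)\big]>0.$$
Whenever $c_{n+1,j}\ne c_{n,j}$, we have $|c_{n+1,j}-x_{n+1}|=1/j$. Consequently,
$$D_n\ge\theta_jm_j|c_{n+1,j}-c_{n,j}|,$$
so $c_{n,j}$ converges. Since $|x_n-c_{n,j}|\le1/j$ for $n\ge1$, we get $\limsup x_n-\liminf x_n\le2/j$. As $j$ is arbitrary, $x_n$ converges at this point. The bounded monotone sequences $c_{n,1}$ and $c_{n,2}$ converge there as well.

**Step 4: norm convergence.** Since $c_{n+1,j}$ lies between $c_{n,j}$ and $x_{n+1}$, we have $|c_{n,j}-f|\le\max\{|c_{0,j}-f|,g\}$. Dominated convergence shows that $x_n$ converges in $L^p(\mu)$ and $c_n$ converges in $W$. Finally, (3.6) gives
$$\|y_n-x_{n+1}\|_p\le3^{1-1/p}\|c_{n+1}-c_n\|\to0.\qquad\square$$

**Corollary 3.8.** *Let $1<p<\infty$. Let $\{T_i\}$ be a finite or countable family of quasi-nonexpansive, fixed-point closed self-mappings of $L^p(\mu)$ with a common fixed point. If each index occurs infinitely often in $\{i(n)\}$, then the iterates*
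$$(x_{n+1},c_{n+1})=Q(T_{i(n)}x_n,c_n)$$
*satisfy $x_n\to x^*$ almost everywhere and in norm, for a common fixed point $x^*$.*

*Proof.* Theorem 3.7 gives $x_n\to x^*$ and $x_n-T_{i(n)}x_n\to0$. For each $i$, apply fixed-point closedness along the indices with $i(n)=i$. $\square$

No averaging of the $T_i$ is needed here. Without correction, even products of three orthogonal projections can fail to converge in norm [24].

**Theorem 3.9.** *Let $\mu$ be $\sigma$-finite, let $1\le p\le\infty$, and suppose that $L^p(\mu)$ is infinite-dimensional. Then $L^p(\mu)$ admits a corrector if and only if $1<p<\infty$, or $p=1$ and $\mu$ is purely atomic.*

*Proof.* **Case 1: $1<p<\infty$.** Apply Theorem 3.7 with $y_n=(x_n+Tx_n)/2$ and $f\in\operatorname{Fix}(T)$.

**Case 2: $p=1$ and $\mu$ is purely atomic.** The space is isometric to $\ell^1$. We show that $P$ is a corrector. Put $V=(I+T)/2$ and $U(x,w)=P(Vx,w)$.

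The mapping $U$ is nonexpansive and fixes $(f,|f|)$ for $f\in\operatorname{Fix}(T)$. By Lemmas 2.2 and 2.3, each orbit $u_n=(x_n,w_n)$ is relatively compact, and $w_n$ increases to a norm limit $\bar w$.

The set $Z$ of cluster points is compact and $U$-invariant, and all its elements have second component $\bar w$. By (2.2), $U(x,\bar w)=(Vx,\bar w)$ on $Z$. Ishikawa's theorem [22] states that $\|V^{m+1}x-V^mx\|\to0$ whenever the orbit $\{V^mx\}$ is bounded. Hence $Z$ contains a point $\bar u=(\bar x,\bar w)$ with $V\bar x=\bar x$. This point is fixed by $U$, so $\|u_n-\bar u\|$ is nonincreasing and tends to zero.

**Case 3: $p=1$ and $\mu$ is not purely atomic.** Suppose that a corrector exists. For each admissible $T$, the first component of $\lim U_T^n$ is a nonexpansive mapping into $\operatorname{Fix}(T)$. By (2.7) it is onto. Thus $\operatorname{Fix}(T)$ is connected.

To contradict this, we use Alspach's mapping [23]. For measurable $f:[0,1]\to[0,1]$, put
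$$(Bf)(t)=\begin{cases}\min\{2f(2t),1\},&t<1/2,\\ \max\{2f(2t-1)-1,0\},&t\ge1/2.\end{cases}$$
The region under $Bf$ is the image of the region under $f$ by the baker's transformation of the unit square. That transformation is invertible, measure preserving and ergodic. Hence $B$ is an $L^1$-isometry whose only fixed points are the constants $0$ and $1$. Consequently, $Tf=B(\min\{f^+,1\})$ is nonexpansive on $L^1[0,1]$ and has exactly two fixed points.

Since $\mu$ has a nonatomic part, restriction followed by conditional expectation gives a norm-one projection of $L^1(\mu)$ onto an isometric copy of $L^1[0,1]$. Composing with this projection transfers the example to $L^1(\mu)$, a contradiction.

**Case 4: $p=\infty$.** Suppose that a corrector exists. Partition the measure space into sets $A_1,A_2,\dots$ of positive measure. Given signs $\varepsilon_j=\pm1$, define
$$Tx=x+\max\{-4^{-j},\min\{\varepsilon_j-x,4^{-j}\}\}\quad\text{on }A_j.$$
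This mapping is nonexpansive, and its only fixed point is $f=\sum\varepsilon_j1_{A_j}$. Let $T_n$ agree with $T$ on $A_1,\dots,A_{n-1}$ and with the identity elsewhere. Then $\|Tx-T_nx\|_\infty\le4^{-n}$ for all $x$.

Let $\xi_n$ be the first component of $U_{T_n}^n(0,0)$. It depends only on $\varepsilon_1,\dots,\varepsilon_{n-1}$. We can therefore choose the signs successively so that $\|(\xi_n-\varepsilon_n)1_{A_n}\|_\infty\ge1$.

By nonexpansiveness, the first component $x_n$ of $U_T^n(0,0)$ satisfies $\|x_n-\xi_n\|_\infty\le n4^{-n}/2\le1/8$. Thus $\|x_n-f\|_\infty\ge7/8$ for every $n\ge1$, a contradiction. $\square$

Case 2 includes the right shift on $\ell^1$. For that mapping, Mann and Halpern iterates started and anchored at $e_1$ all have norm one, although the only fixed point is $0$.

### 3.4. Two limitations

**Theorem 3.10.** *Let $H$ be an infinite-dimensional Hilbert space, let $W$ be a Hilbert space, and let $Q$ be a corrector on $H\oplus_2W$. Then:*

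*(i) $W$ is infinite-dimensional;*

*(ii) there is no initial state from which the first components of the iterates (2.6) converge to the minimum-norm fixed point for every nonexpansive $T$ having a fixed point.*

*Proof.* The set $D=\operatorname{Fix}(Q)$ is closed and convex. By (2.7), it projects onto $H$.

(i) Suppose that $\dim W<\infty$. The sets $D_m=\{u\in D:\|u\|\le m\}$ are weakly compact, so their projections onto $H$ are closed. By Baire's theorem, one of these projections contains a closed ball, with center $x_0$ and radius $\delta>0$. For $\|h\|\le\delta$, put
$$E(h)=\{w:(x_0+h,w)\in D_m\}\ne\emptyset.$$
Choose $w_0$ in the relative interior of $E(0)$. Let $N=\operatorname{span}(E(0)-w_0)$, and let $\Pi$ be the orthogonal projection of $W$ onto $N^\perp$.

If $w\in E(h)$ and $\tilde w\in E(-h)$, then $(w+\tilde w)/2\in E(0)$. Hence $\ell(h)=\Pi(w-w_0)$ does not depend on the choice of $w\in E(h)$. The function $\ell$ is bounded, has a convex graph and vanishes at $0$. It is therefore the restriction of a bounded linear mapping, whose kernel $H_0$ is infinite-dimensional.

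Let $h\in H_0$, $\|h\|\le\delta$ and $w\in E(h)$. Then $w-w_0\in N$ and $\|w-w_0\|\le2m$. For some $t\in(0,1)$ independent of $h$ and $w$, we thus have
$$w_0-\frac t{1-t}(w-w_0)\in E(0).$$
Convexity gives $(x_0+th,w_0)\in D$. So $Q$ fixes $(x,w_0)$ for every $x$ in a ball of $x_0+H_0$.

Genel and Lindenstrauss [5] constructed a nonexpansive self-mapping $T$ of a bounded closed convex subset of $\ell^2$ for which some orbit of $(I+T)/2$ does not converge in norm. By Browder's theorem, it has a fixed point. Place a scaled copy of that set in the ball just found, and extend $T$ to $H$ by metric projection. With second component $w_0$, the correction leaves this orbit unchanged. This is a contradiction.

(ii) Suppose that such an initial state exists. Take orthonormal vectors $e_1,e_2$ and put $C_1=\{x:\langle x,e_1\rangle\ge1\}$. For the metric projection $T=P_{C_1}$, the orbit converges to a point $\bar u=(e_1,\bar w)\in D$. Choose $u'=(2e_1,w')\in D$ and put $M=\|u'-\bar u\|$.

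For $0<s<1$, let $C_2\subset C_1$ be the segment joining
$$a=(1+s^2)e_1\quad\text{and}\quad b=e_1+se_2.$$
Since $\langle b,a-b\rangle=0$, its minimum-norm point is $b$. For $0<\varepsilon<1$, the nonexpansive mapping $T_\varepsilon=(1-\varepsilon)P_{C_1}+\varepsilon P_{C_2}$ has fixed point set $C_2$. The point $u_a=(1-s^2)\bar u+s^2u'\in D$ has first component $a$, so it is fixed by $U_{T_\varepsilon}$.

Choose $n$ such that the $n$th iterate for $P_{C_1}$ is within $s^2$ of $\bar u$. For small $\varepsilon$, continuity puts the $n$th iterate for $T_\varepsilon$ within $2s^2$ of $\bar u$. That iterate and all later ones are then within $(M+2)s^2$ of $u_a$. Their first components converge to $b$, so
$$s\le\|b-a\|\le(M+2)s^2.$$
This is false for small $s$. $\square$

**Remark 3.11.** The minimum-norm problem is (1.1) with $A=I$. The control sequence in (YLW) both forces strong convergence and selects a solution. Theorem 3.2 shows that one fixed nonexpansive correction can take over the first task. Theorem 3.10(ii) shows that no corrector on a Hilbert sum can take over the second.
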